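# On the Converse Strong Robust-Safety Theorem When the Initial and Unsafe Sets Touch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a differential inclusion in $\mathbb R^n$ whose right-hand side is upper semicontinuous with nonempty, compact, and convex images. Maghenem and Karaki proved that strong robust safety is equivalent to the existence of a $C^1$ barrier certificate, provided that the closures of the initial and unsafe sets are disjoint. This paper removes that assumption. For arbitrary disjoint sets, we show that strong robust safety is equivalent to the existence of a locally Lipschitz separating certificate that is real analytic outside the intersection of the two closures. We then determine exactly when a $C^1$ barrier certificate exists: the system must be strongly robustly safe, the unsafe set must miss the closure of the initial set, and, where the closures meet, the right-hand side must miss a convex cone obtained from the two sets in $n-1$ steps. The number $n-1$ is optimal for every $n\ge2$. Finally, we give a necessary and sufficient condition for uniform strong robust safety, which recovers the supremum of the constant robustness margins.

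## I. Introduction

A system is safe when no solution issued from a prescribed initial set visits a prescribed unsafe set. Barrier functions reduce this property of solutions to inequalities on the state space [2]. Converse theorems tell us for which systems, and in which class of functions, the search for a barrier can succeed.

### A. Motivation

Consider the differential inclusion
$$\Sigma:\quad \dot x\in F(x),\qquad x\in\mathbb R^n. \tag{1}$$
Throughout, the initial set $X_o$ and the unsafe set $X_u$ are nonempty disjoint subsets of $\mathbb R^n$. The following notion, introduced in [1], accounts for errors in both measurement and actuation.

**Definition 1 (Strong robust safety).** $\Sigma$ is *strongly robustly safe* if there is a continuous $\varepsilon:\mathbb R^n\to\mathbb R_{>0}$, called a *margin*, such that no solution to
$$\Sigma^s_\varepsilon:\quad \dot x\in F_\varepsilon(x):=\operatorname{co}F(x+\varepsilon(x)\mathbb B)+\varepsilon(x)\mathbb B \tag{2}$$
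starting in $X_o$ meets $X_u$. It is *uniformly strongly robustly safe* if the margin can be taken constant.

**Definition 2 (Barrier certificate).** A *barrier function candidate* is a function $B:\mathbb R^n\to\mathbb R$ with $B\le0$ on $X_o$ and $B>0$ on $X_u$. We write $K:=\{x:B(x)\le0\}$. For $1\le k\le\infty$, a *$C^k$ barrier certificate* is a candidate of class $C^k$ such that
$$\langle\nabla B(x),\eta\rangle<0\qquad\forall\eta\in F(x),\ \forall x\in\partial K. \tag{3}$$

The converse theorem [1, Theorem 2] states that, under Assumption 1 below, strong robust safety is equivalent to the existence of a $C^1$ barrier certificate, provided that the *contact set*
$$Z:=\operatorname{cl}(X_o)\cap\operatorname{cl}(X_u) \tag{4}$$
is empty. This proviso excludes every forward-invariance problem, since $Z=\partial X_o$ when $X_u=\mathbb R^n\setminus X_o$. In particular, it excludes both examples in [1].

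### B. Background

Converse robust-safety theorems for differential equations are given in [3]–[5]. For continuous set-valued $F$, Maghenem and Ghanbarpour [6] construct a smooth certificate when $Z=\emptyset$. They also consider the weaker condition
$$\operatorname{cl}(X_o)\cap X_u=\emptyset, \tag{5}$$
which holds whenever a continuous candidate exists. Under (5), their barrier may be discontinuous, and its decrease condition involves the solutions to the perturbed system. To our knowledge, no converse theorem with an infinitesimal condition covers general touching sets.

Several of our tools come from earlier work. The reachable set of the perturbed system is used in [4]–[6]. Bernard and Suhr [7] exploit and smooth the Lipschitz boundaries of trapping domains of semicontinuous cone fields. Representations of sets with Lipschitz boundary, by the signed distance or by functions smooth off the boundary, are developed in [8], [9]. Smoothing with control of the Clarke gradient is studied in [10].

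Alternating limits with hulls goes back to Glaeser's work on Whitney's extension problem [11]. Klartag and Zobin [12] estimate the number of iterations for $C^1$ extensions, and Jiang, Luli, and O'Neill [13] prove finite termination under convex constraints. For continuous selections of convex-valued maps, Brown [14] showed that as many refinements as the dimension of the target suffice. Proposition 2 below is a variant of Brown's result for cones with closed graph.

### C. Contributions

All results hold under Assumption 1, the hypothesis on $F$ made in [1].

1. For arbitrary disjoint sets, strong robust safety is equivalent to the existence of a locally Lipschitz separating certificate that is real analytic off $Z$ (Theorem 2). Under (5), this function is a barrier function candidate, so the Clarke-gradient condition of [1, Theorem 1] is necessary as well as sufficient.
2. For a strongly robustly safe system satisfying (5), any obstruction to a $C^k$ barrier certificate is local and lies on $Z$ (Theorem 3). There is none if both sets are convex (Corollary 1).
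3. A $C^1$ barrier certificate exists if and only if $\Sigma$ is strongly robustly safe, (5) holds, and $F(z)\cap T_{n-1}(z)=\emptyset$ on $Z$, where the cone $T_{n-1}(z)$ depends only on $(X_o,X_u)$ (Theorem 4). For $Z=\emptyset$, this is the theorem of [1]. For $n\ge2$, the index cannot be lowered (Theorem 5).
4. We characterize uniform strong robust safety (Theorem 6), for which [1] gives sufficient conditions only.

Section II collects preliminaries and Section III states the problem. Sections IV–VI contain the results. Propositions are proved in Appendix I and lemmas in Appendix II.

**Notation.** $\mathbb B$ is the closed unit ball, $e_1,\dots,e_n$ is the canonical basis, and $\operatorname{co}$ denotes the convex hull. The distance from $x$ to $S$ is $|x|_S$, with $|x|_\emptyset=+\infty$. A *cone* contains $0$ and is stable under positive scaling; it need not be convex. Its dual is $C^*:=\{p:\langle p,v\rangle\ge0\ \ \forall v\in C\}$.

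## II. Preliminaries

### A. Set-Valued Maps and Solutions

A map $G$ with compact images is *upper semicontinuous* if, for every $x$ and $r>0$, we have $G(y)\subset G(x)+r\mathbb B$ for all $y$ near $x$. A map $P$ is *lower semicontinuous* if $|p|_{P(y)}\to0$ as $y\to x$ whenever $p\in P(x)$.

**Assumption 1.** $F$ is upper semicontinuous, and its images are nonempty, compact, and convex.

A solution is a locally absolutely continuous function, defined on an interval $[0,T]$ or $[0,T)$, that satisfies the inclusion almost everywhere.

We use Michael's theorem [15] in the following form. A lower semicontinuous map from a metric space to the nonempty closed convex subsets of $\mathbb R^n$ has a continuous selection through any prescribed point of its graph.

### B. Locally Lipschitz Functions

For locally Lipschitz $B$, the Clarke gradient $\partial_CB$ and the Clarke derivative $B^\circ$ satisfy
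$$B^\circ(x;\eta):=\limsup_{y\to x,\ t\downarrow0}\frac{B(y+t\eta)-B(y)}t=\max_{\zeta\in\partial_CB(x)}\langle\zeta,\eta\rangle .$$
We recall the following standard facts; see [16, Chapter 2].

- $\partial_CB$ is upper semicontinuous with nonempty compact convex images, and $B^\circ$ is upper semicontinuous in $(x,\eta)$.
- The Clarke gradient of a finite maximum or minimum lies in the convex hull of the Clarke gradients of its terms.
- $B$ is $C^1$ on any open set on which $\partial_CB$ is single valued.
- Along an absolutely continuous $\phi$, $\frac{d}{dt}B(\phi(t))\le B^\circ(\phi(t);\dot\phi(t))$ almost everywhere.

Under Assumption 1, the function
$$\mathcal DB(x):=\max_{\eta\in F(x)}B^\circ(x;\eta)$$
is upper semicontinuous. Given locally Lipschitz functions $B,b$ and a positive function $\delta$, we say that $B$ is *$\delta$-close to $b$ at $x$* if
$$|B(x)-b(x)|\le\delta(x),\qquad \partial_CB(x)\subset\operatorname{co}\partial_Cb(x+\delta(x)\mathbb B)+\delta(x)\mathbb B. \tag{6}$$

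We also use Whitney's approximation theorem [17]. If $W$ is open, $f\in C^1(W)$, and $\delta:W\to\mathbb R_{>0}$ is continuous, then some real-analytic $g$ on $W$ satisfies $|g-f|+|\nabla g-\nabla f|\le\delta$.

## III. Problem Formulation

Without (5), no continuous candidate exists. We therefore allow a certificate to vanish on $X_u$, and require decrease on its whole zero set.

**Definition 3 (Separator).** A locally Lipschitz $B:\mathbb R^n\to\mathbb R$ is a *separator* if
$$B\le0\text{ on }X_o,\qquad B\ge0\text{ on }X_u,\qquad \mathcal DB<0\text{ on }\{B=0\}.$$
It is *strict* if, in addition, $B<0$ on $\operatorname{cl}(X_o)\setminus Z$ and $B>0$ on $\operatorname{cl}(X_u)\setminus Z$.

Every separator vanishes on $Z$. Under (5), $X_u$ misses $Z$, so a strict separator is a barrier function candidate with $\mathcal DB<0$ on $\partial K$.

The hypothesis $Z=\emptyset$ cannot simply be deleted from the theorem of [1].

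**Example 1.** Let $g:\mathbb R\to\mathbb R$ be Lipschitz, and let
$$F\equiv\{-e_2\},\qquad X_o:=\{x\in\mathbb R^2:x_2\le g(x_1)\},\qquad X_u:=\mathbb R^2\setminus X_o .$$
The function $x_2-g(x_1)$ is a separator, so $\Sigma$ is strongly robustly safe by Theorem 1 below. Any $C^k$ barrier certificate has $K=X_o$. It thus vanishes on the graph of $g$, where $\partial B/\partial x_2>0$ by (3). The implicit function theorem then forces $g$ to be $C^k$. For $g(x_1)=|x_1|$, no $C^1$ barrier certificate exists.

This raises two questions. Which certificates characterize strong robust safety for arbitrary $(X_o,X_u)$? When can they be taken continuously differentiable?

## IV. Strong Robust Safety

### A. Sufficient Conditions

The case C12 of the next theorem is due to [1]. It is included because the same argument proves C13.

**Theorem 1.** Under Assumption 1, $\Sigma$ is strongly robustly safe if one of the following holds.

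- **C11.** There is a separator.
- **C12.** There is a locally Lipschitz barrier function candidate with $\mathcal DB<0$ on $\partial K$.
- **C13.** There is a $C^1$ barrier function candidate such that each $x\in\partial K$ admits $c>0$ with
$$\langle\nabla B(y),\eta\rangle\le-c\,|\nabla B(y)|\qquad\forall y\in x+c\mathbb B,\ \forall\eta\in F(x). \tag{7}$$

*Proof.* Assume C11. The set $\{(y,\eta):B^\circ(y;\eta)<0\}$ is open, and it contains the compact set $\{x\}\times F(x)$ whenever $B(x)=0$. Hence the strict version of Lemma 4 applies with $S=\{B=0\}$ and provides $\varepsilon$.

Let $\phi$ solve $\Sigma^s_\varepsilon$ with $\phi(0)\in X_o$. Then $B\circ\phi$ is strictly decreasing near each of its zeros. Since $B(\phi(0))\le0$, it is negative for small $t>0$, and it cannot have a first positive zero. Thus $\phi(t)\notin X_u$ for $t>0$. Also $\phi(0)\notin X_u$, since the two sets are disjoint.

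Under C12 or C13, Lemma 4 applies with $S=\partial K$; under C13, take $r=c$. Suppose that a solution $\phi$ to the resulting $\Sigma^s_\varepsilon$ starts in $K$ and that $\phi(t_2)\notin K$. Let $t_1$ be the last time before $t_2$ at which $\phi$ is in the closed set $K$. Then $\phi(t_1)\in\partial K$, so $B\circ\phi$ is nonincreasing on some interval $[t_1,t_1+\tau]$ with $\tau>0$. This contradicts the choice of $t_1$. ∎

### B. The Converse Problem

Any separator can be regularized away from the contact set.

**Proposition 1.** Let Assumption 1 hold and let $b$ be a separator.

1. There is a strict separator $B$, real analytic on $\mathbb R^n\setminus Z$, with $\partial_CB(z)\subset\partial_Cb(z)$ for all $z\in Z$.
2. If $b$ is $C^k$ on a neighborhood of $Z$, where $1\le k\le\infty$, there is a strict separator of class $C^k$ on $\mathbb R^n$.

**Theorem 2.** Under Assumption 1, the following statements are equivalent.

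- **S21.** $\Sigma$ is strongly robustly safe.
- **S22.** There is a separator.
- **S23.** There is a strict separator that is real analytic on $\mathbb R^n\setminus Z$.

If (5) holds, they are also equivalent to each of the following.

- **S24.** C12 holds.
- **S25.** C13 holds with $B$ of class $C^\infty$.

*Proof.* Each of S22–S25 implies S21 by Theorem 1. Proposition 1 gives S22 ⇒ S23. Under (5), S23 ⇒ S24 is immediate. Two implications remain.

*S21 ⇒ S22.* Let $\varepsilon$ be a margin, and let $R$ be the set of points visited by solutions to $\Sigma^s_\varepsilon$ from $X_o$. Then $X_o\subset R$ and $R\cap X_u=\emptyset$. The signed distance
$$b(x):=|x|_R-|x|_{\mathbb R^n\setminus R}$$
is $1$-Lipschitz, nonpositive on $X_o$, and nonnegative on $X_u$.

Fix $x$ with $b(x)=0$, and fix $\eta\in F(x)$. Choose $r>0$ such that $\varepsilon\ge r$ on $x+r\mathbb B$. For $y$ in this ball, we have $x\in y+\varepsilon(y)\mathbb B$, and so $\eta+r\mathbb B\subset F_\varepsilon(y)$. Straight lines with velocity in $\eta+r\mathbb B$ are therefore solutions while they stay in the ball. Appending them to solutions from $X_o$ gives
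$$w+t\eta+rt\mathbb B\subset R\qquad\forall w\in R\cap\big(x+\tfrac r2\mathbb B\big),\quad 0<t\le\tfrac{r}{2(|\eta|+r)}. \tag{8}$$
Take such a $t$, and take $y$ with $|y-x|<r/4$, so that $|b(y)|<r/4$.

- If $b(y)\ge0$, then $b(y)=|y|_R$. For $w\in R$ with $|y-w|<r/4$, (8) yields $b(y+t\eta)\le b(w+t\eta)+|y-w|\le-rt+|y-w|$. We take the infimum over $w$.
- If $b(y)<0$, the open ball with center $y$ and radius $|b(y)|$ lies in $R\cap(x+\frac r2\mathbb B)$. By (8), the open ball with center $y+t\eta$ and radius $|b(y)|+rt$ lies in $R$.

In both cases, $b(y+t\eta)\le b(y)-rt$. Hence $b^\circ(x;\eta)\le-r$, and $b$ is a separator.

*S23 ⇒ S25 under (5).* Let $B$ be as in S23. For $j\ge1$, let $\theta_j:\mathbb R\to\mathbb R$ be smooth, odd, and nondecreasing, with zero set $[-1/j,1/j]$. Then $\theta_j\circ B$ is $C^\infty$, because it vanishes near $\{B=0\}\supset Z$. Choose $c_j>0$ such that all derivatives of order at most $j$ of $c_j\theta_j$ on $[-j,j]$, and of $c_j\theta_j\circ B$ on $j\mathbb B$, are bounded by $2^{-j}$.

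Set $\theta:=\sum_jc_j\theta_j$. Then $\theta\circ B$ is $C^\infty$ and has the same sign as $B$. Its gradient is zero on $\{B=0\}$ and is a nonnegative multiple of $\nabla B$ elsewhere. Given $x\in\partial K$, there are $a,L>0$ such that $\langle\nabla B(y),\eta\rangle\le-a$ and $|\nabla B(y)|\le L$ for all $\eta\in F(x)$ and all $y\notin Z$ near $x$. So $\theta\circ B$ satisfies (7) for small $c$. ∎

**Remark 1.** At a point where $\nabla B(x)\ne0$, conditions (7) and (3) are equivalent. Statement S25 is consistent with Example 1 because (7) allows the gradient to vanish on $\partial K$.

**Remark 2.** For continuous $F$, strong robust safety is equivalent to robust safety, in which only the image of $F$ is perturbed [1, Theorem 1]. Thus, under (5), Theorem 2 replaces the possibly discontinuous barrier of [6] by a locally Lipschitz one. Its decrease condition involves neither solutions nor a margin.

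## V. Differentiable Barrier Certificates

### A. Reduction to the Contact Set

**Theorem 3.** Let Assumption 1 hold and let $1\le k\le\infty$. A strict separator of class $C^k$ exists if and only if $\Sigma$ is strongly robustly safe and each $z\in Z$ has an open neighborhood $V_z$ and a function $h_z\in C^k(V_z)$ such that
$$h_z\le0\text{ on }X_o\cap V_z,\qquad h_z\ge0\text{ on }X_u\cap V_z,\qquad\mathcal Dh_z(z)<0. \tag{9}$$

*Proof.* Necessity follows from Theorem 1, taking for each $h_z$ the separator itself.

For sufficiency, shrink each $V_z$ so that $\mathcal Dh_z<0$ on $V_z$. With a smooth locally finite partition of unity subordinate to these sets, define $h:=\sum_i\psi_ih_{z_i}$ on their union. This function is nonpositive on $X_o$ and nonnegative on $X_u$. Each $h_z$ vanishes on $Z\cap V_z$, so $\nabla h=\sum_i\psi_i\nabla h_{z_i}$ on $Z$. Hence $\mathcal Dh<0$ on $Z$.

Let $b$ be a separator, given by Theorem 2. Choose open sets with $Z\subset V'\subset\operatorname{cl}(V')\subset V$ such that $h$ is defined on $V$, and both $\mathcal Dh$ and $\mathcal Db$ are negative on $V$. Lemma 1 gives a continuous $\delta>0$ on $\mathbb R^n$ such that
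$$\mathcal Db(x)+\delta(x)\max_{\eta\in F(x)}|\eta|<0\qquad\forall x\in\operatorname{cl}(V').$$
Let $q$ be given by Lemma 2 for this $\delta$ and the closed set $\mathbb R^n\setminus V'$. Then $\mathcal D(b\pm q)<0$ on $V$. Define
$$B:=\max\{b-q,\ \min\{h,\ b+q\}\}\ \text{ on }V,\qquad B:=b\ \text{ on }\mathbb R^n\setminus\operatorname{cl}(V').$$
The two formulas agree on the overlap, so $B$ is locally Lipschitz. On $V$, it lies between $b$ and $h$, and $\mathcal DB<0$ by the rule for maxima and minima. Therefore $B$ is a separator.

On $Z$, we have $h=b=0<q$, so $B=h$ near $Z$. The second part of Proposition 1 completes the proof. ∎

**Corollary 1.** Let Assumption 1 and (5) hold, and let $X_o$ and $X_u$ be convex. Then $\Sigma$ is strongly robustly safe if and only if it has a $C^\infty$ barrier certificate.

*Proof.* A certificate implies strong robust safety by Theorem 1. Conversely, let $b$ be a separator and let $z\in Z$. Let $C$ be the closed cone generated by the convex set $\operatorname{cl}(X_u)-\operatorname{cl}(X_o)$.

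For $x\in\operatorname{cl}(X_o)$, $y\in\operatorname{cl}(X_u)$, and $t\in(0,1]$, convexity gives $b(z+t(x-z))\le0\le b(z+t(y-z))$. Hence $b^\circ(z;y-x)\ge0$. By homogeneity and continuity, $b^\circ(z;\cdot)\ge0$ on $C$, so $C\cap F(z)=\emptyset$. Some $p\in C^*$ is therefore negative on $F(z)$. The function $h_z:=\langle p,\cdot-z\rangle$ satisfies (9), and Theorem 3 applies. ∎

### B. The Converse Problem in Class $C^1$

For $k=1$, we can eliminate the unknown functions $h_z$.

**Definition 4 (Contact cones).** For $z\in Z$, let
$$T_0(z):=\Big\{\lim_j\lambda_j(y_j-x_j):\ \lambda_j\ge0,\ x_j\in\operatorname{cl}(X_o),\ y_j\in\operatorname{cl}(X_u),\ x_j\to z,\ y_j\to z\Big\},$$
and, for $k\ge0$, let
$$T_{k+1}(z):=\operatorname{cl}\operatorname{co}\Big\{\lim_jv_j:\ z_j\in Z,\ z_j\to z,\ v_j\in T_k(z_j)\Big\}. \tag{10}$$

The cone $T_0$ is a two-set version of the classical paratingent cone. Its graph is closed, by a diagonal argument. Constant sequences are allowed in (10), so $T_k\subset T_{k+1}$.

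The next proposition will provide a continuous field of normals on $Z$. It is stated abstractly because the proof is by induction on the dimension.

**Proposition 2.** Let $E$ be a Euclidean space of dimension $m\ge1$ and let $Y$ be a metric space. Let $\Gamma_0:Y\rightrightarrows E$ be cone valued with closed graph, and define $\Gamma_1,\Gamma_2,\dots$ by the recursion (10). Let $G:Y\rightrightarrows E$ be upper semicontinuous with nonempty compact convex images, and set
$$P_k(z):=\{p\in\Gamma_k(z)^*:\ \langle p,\eta\rangle<0\ \ \forall\eta\in G(z)\}.$$
If $P_{m-1}(z)\ne\emptyset$ for all $z\in Y$, then $P_{m-1}$ is lower semicontinuous.

A field of normals yields a function through the following one-sided extension result.

**Proposition 3.** Let $\nu:Z\to\mathbb R^n$ be continuous, with $\nu(z)\in T_0(z)^*$ for all $z\in Z$, and let $z_0\in Z$. There is $h\in C^1(\mathbb R^n)$ with $\nabla h(z_0)=\nu(z_0)$, $h\le0$ on $X_o\cap(z_0+\mathbb B)$, and $h\ge0$ on $X_u\cap(z_0+\mathbb B)$.

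We can now state the main result.

**Theorem 4.** Under Assumption 1, the following statements are equivalent.

- **S41.** There is a $C^1$ barrier certificate.
- **S42.** $\Sigma$ is strongly robustly safe, (5) holds, and
$$F(z)\cap T_{n-1}(z)=\emptyset\qquad\forall z\in Z. \tag{11}$$

When they hold, the certificate can be taken real analytic on $\mathbb R^n\setminus Z$.

*Proof.* Assume S41. Strong robust safety follows from Theorem 1. Since $\operatorname{cl}(X_o)\subset K$ and $X_u\cap K=\emptyset$, condition (5) holds and $Z\subset\partial K$. For $x_j,y_j,\lambda_j$ as in Definition 4, the mean value theorem gives $\xi_j\in[x_j,y_j]$ with
$$\langle\nabla B(\xi_j),\lambda_j(y_j-x_j)\rangle=\lambda_j\big(B(y_j)-B(x_j)\big)\ge0 .$$
Thus $\nabla B(z)\in T_0(z)^*$ on $Z$. Since $\nabla B$ is continuous, induction gives $\nabla B(z)\in T_k(z)^*$ for every $k$. Now (3) implies (11).

Assume S42, and take $Y=Z$, $\Gamma_0=T_0$, and $G=F$ in Proposition 2. The cone $T_{n-1}(z)$ is closed and convex; for $n=1$, this is true of every cone. By (11) and strict separation, $P_{n-1}(z)\ne\emptyset$ on $Z$. Hence $P_{n-1}$ is lower semicontinuous, and so is $z\mapsto\operatorname{cl}(P_{n-1}(z))$.

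Fix $z_0\in Z$. Michael's theorem gives a continuous $\nu$ on $Z$ with
$$\nu(z)\in\operatorname{cl}(P_{n-1}(z))\subset T_0(z)^*,\qquad \nu(z_0)\in P_{n-1}(z_0).$$
The function of Proposition 3 then satisfies (9) at $z_0$. As $z_0$ is arbitrary, Theorem 3 yields a $C^1$ separator.

Apply the first part of Proposition 1 to it. The resulting strict separator is real analytic off $Z$. Its Clarke gradient is single valued everywhere, so it is $C^1$. By (5), it is a barrier certificate. ∎

**Remark 3.** Limiting secants of $Z$ belong to $T_0$ with both orientations. In Example 1 with $g(x_1)=|x_1|$, this gives $T_1(0)=\mathbb R^2$, so (11) fails.

### C. Optimality of the Number of Steps

**Theorem 5.** Let $n\ge2$ and $F\equiv\{e_n\}$. There are a compact set $X_o$ and a bounded set $X_u$ satisfying (5) such that $\Sigma$ is uniformly strongly robustly safe and $F(z)\cap T_{n-2}(z)=\emptyset$ for all $z\in Z$, but no $C^1$ barrier certificate exists.

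*Proof.* Let $E_k:=\operatorname{span}\{e_1,\dots,e_k\}$.

**Step 1: Construction.** We build a tree in which each node $a$ carries a level, a vector $u_a$, and an interval $I_a=[t_a,t_a+\ell_a]$. The root has level $n-1$, vector $e_n$, and interval $[0,1]$. Nodes of level $1$ are leaves. A node $a$ of level $k\ge2$ has children $(a,j)$, $j=2,3,\dots$, of level $k-1$, with
$$u_{(a,j)}:=2^{-j}|u_a|\big((-1)^je_k+u_a\big),\qquad I_{(a,j)}:=t_a+\ell_a\,[4^{-j},\,2\cdot4^{-j}].$$
At level $k$, we have $u_a\perp E_k$ and $0<|u_a|\le1$. Since $|u_{(a,j)}|\le2^{1-j}|u_a|$, the vectors $u_a$ tend to zero along any sequence of distinct nodes.

Let $z_a:=t_ae_1$, and let $X_o$ be the set of all these points. Let $Z_a$ consist of $z_a$ and the points of the descendants of $a$. The intervals of the children of $a$ are disjoint, lie in $I_a\setminus\{t_a\}$, and accumulate only at $t_a$. Hence each $Z_a$ is compact and relatively open in $X_o$. The points of the leaves are isolated in $X_o$ and form a dense subset of it.

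For each leaf $a$, choose $r_a\in(0,|u_a|]$ not exceeding half the distance from $z_a$ to the rest of $X_o$. Set
$$X_u:=\{z_a+s(\pm e_1+u_a):\ a\text{ a leaf},\ 0<s\le r_a\}.$$
This set misses $E_1$, so (5) holds. Moreover, $\operatorname{cl}(X_u)=X_u\cup X_o$ and $Z=X_o$.

**Step 2: Safety.** For $x\in X_o$ and $y=z_a+s(\pm e_1+u_a)\in X_u$, the choice of $r_a$ gives
$$y-x=\alpha e_1+su_a\qquad\text{with }|\alpha|\ge s. \tag{12}$$
Thus $|\langle y-x,e_1\rangle|\ge\langle y-x,e_n\rangle$. In time $t>0$, a solution to $\dot x\in e_n+\frac14\mathbb B$ moves at most $t/4$ along $e_1$ and at least $3t/4$ along $e_n$. So $1/4$ is a margin.

**Step 3: No $C^1$ certificate.** At a leaf, $T_0(z_a)$ consists of the two rays through $\pm e_1+u_a$, so $u_a\in T_1(z_a)$. We claim that $u_a\in T_k(z_a)$ for every node of level $k$. By induction, $(-1)^je_k+u_a\in T_{k-1}(z_{(a,j)})$. Since $z_{(a,j)}\to z_a$, both vectors $\pm e_k+u_a$ lie in $T_k(z_a)$, and so does their average.

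At the root, this gives $e_n\in T_{n-1}(0)$. Theorem 4 then excludes a $C^1$ barrier certificate.

**Step 4: The cones $T_{n-2}$ miss $e_n$.** For $n=2$, the root is a leaf and the claim follows from Step 3. Let $n\ge3$. For $1\le k\le n-1$, set
$$L_k(z):=\begin{cases}E_k+\mathbb Ru_a&\text{if }z\in Z_a\text{ for a node }a\text{ of level }k,\\ E_k&\text{otherwise.}\end{cases}$$
We show by induction that $T_k\subset L_k$.

We have $T_1=\operatorname{cl}\operatorname{co}T_0$, so the inclusion for $k=1$ holds at leaves. A sequence converging to any other point of $Z$ meets the segments of each leaf only finitely often. Since $u_a\to0$, (12) gives $T_0\subset E_1$ at such a point.

Assume $T_k\subset L_k$ with $k\le n-2$, and let $a$ have level $k+1$. For each $z\in Z_a$, one choice of sign gives
$$L_k(z)\subset E_k+\mathbb R(\pm e_{k+1}+u_a). \tag{13}$$
As $Z_a$ is open in $Z$, it follows that $T_{k+1}\subset E_{k+1}+\mathbb Ru_a=L_{k+1}$ on $Z_a$.

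Inclusion (13) also gives $|w|_{E_{k+1}}\le|u_a||w|$ for $w\in L_k(z)$ and $z\in Z_a$. Outside the sets $Z_a$ of level $k+1$, we have $L_k=E_k$. A sequence converging to a point outside these sets meets each of them only finitely often. Hence $T_{k+1}\subset E_{k+1}$ at such a point, which completes the induction.

Finally, (13) at the root shows that each $T_{n-2}(z)$ lies in one of the subspaces $E_{n-2}+\mathbb R(\pm e_{n-1}+e_n)$. Neither contains $e_n$. ∎

## VI. Uniform Strong Robust Safety

For a constant $\varepsilon>0$, consider the condition
$$\langle\zeta,\eta\rangle+\varepsilon|\zeta|<0\qquad\forall\zeta\in\partial_CB(x),\ \forall\eta\in F(x+\varepsilon\mathbb B),\ \forall x\in\{B=0\}. \tag{14}$$

**Theorem 6.** Let Assumption 1 hold.

1. If a separator satisfies (14), then $\varepsilon$ is a margin.
2. If $\bar\varepsilon$ is a constant margin and $0<\varepsilon<\bar\varepsilon$, then (14) holds for some strict separator that is real analytic on $\mathbb R^n\setminus Z$.

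Hence $\Sigma$ is uniformly strongly robustly safe if and only if some separator satisfies (14) for some $\varepsilon>0$. In that case, the supremum of such $\varepsilon$ equals the supremum of the constant margins.

*Proof.* For constant $\varepsilon$, the map $F_\varepsilon$ satisfies Assumption 1. Condition (14) is exactly the decrease condition of Definition 3 for $F_\varepsilon$. Theorem 1, applied to $F_\varepsilon$, gives the first statement.

For the second, convexity of $\operatorname{co}F(x+\bar\varepsilon\mathbb B)+\varepsilon\mathbb B$ gives $(F_\varepsilon)_{\bar\varepsilon-\varepsilon}\subset F_{\bar\varepsilon}$. So $\dot x\in F_\varepsilon(x)$ is strongly robustly safe, and S23 holds for it. A separator for $F_\varepsilon$ is also a separator for $F$. ∎

## VII. Conclusion

Under Assumption 1, strong robust safety has an infinitesimal certificate for every pair of disjoint initial and unsafe sets. The certificate is locally Lipschitz, and real analytic wherever the two closures do not meet. A $C^1$ barrier certificate exists exactly when (5) and (11) hold in addition, and the number of steps in (11) is optimal. For $k\ge2$, Theorem 3 reduces the existence of $C^k$ certificates to a local problem. We have not given an explicit criterion for that problem.

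## Appendix I: Proof of Propositions

### A. Proof of Proposition 1

**Step 1: Stability.** For a separator $b$, consider the following statement about $(x,s)$:

> either $|b(x)|>s$, or $\langle\zeta,\eta\rangle<0$ for all $\eta\in F(x)$ and all $\zeta\in\operatorname{co}\partial_Cb(x+s\mathbb B)+s\mathbb B$.

For small $s$, the first alternative holds near any point where $b\ne0$. The second holds near any point where $b=0$, because $F$ and $\partial_Cb$ are upper semicontinuous with compact convex images. Lemma 1 thus gives a continuous $\delta_b>0$ with the following property: if $B$ is $\delta_b$-close to $b$ at $x$ and $B(x)=0$, then $\mathcal DB(x)<0$.

**Step 2: Strict signs.** Let $q_o$ and $q_u$ be given by Lemma 2 for $\operatorname{cl}(X_o)$ and $\operatorname{cl}(X_u)$, with tolerance $\delta_b/2$. Then $b_1:=b+q_o-q_u$ is $\delta_b$-close to $b$ everywhere. It is negative on $\operatorname{cl}(X_o)\setminus Z$ and positive on $\operatorname{cl}(X_u)\setminus Z$. Hence it is a strict separator. Moreover, $\partial_Cb_1=\partial_Cb$ on $Z$.

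**Step 3: Smoothing.** Let $W:=\mathbb R^n\setminus Z$. By Lemma 1, there is a continuous $\delta:W\to\mathbb R_{>0}$ with $\delta\le\delta_{b_1}$ on $W$ and $\delta<|b_1|$ on $W\cap(\operatorname{cl}(X_o)\cup\operatorname{cl}(X_u))$. Apply Lemma 3 to $b_1$, $Z$, and $\delta$. The resulting $B$ has the same signs as $b_1$ on both closures. At its zeros in $W$, $\mathcal DB<0$ by Step 1. On $Z$, we have $\partial_CB\subset\partial_Cb$, so $\mathcal DB<0$ there too. This proves the first part.

**Step 4: The $C^k$ case.** Suppose that $b$, and hence $b_1$, is $C^k$ on an open set $V\supset Z$. Take a smooth $\chi:\mathbb R^n\to[0,1]$, equal to $1$ near $Z$ and supported in $V$. In Step 3, require also that $(1+|\nabla\chi|)\delta\le\delta_{b_1}$.

The function $\hat B:=\chi b_1+(1-\chi)B$ is $C^k$ and has the required signs. It equals $b_1$ near $Z$, and $B$ off the support of $\chi$. On $V\cap W$,
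$$\nabla\hat B=\chi\nabla b_1+(1-\chi)\nabla B+(b_1-B)\nabla\chi .$$
So $\hat B$ is $\delta_{b_1}$-close to $b_1$ everywhere, and Step 1 concludes. ∎

### B. Proof of Proposition 2

For a closed convex cone $C$, orthogonal projection gives
$$|p|_{C^*}=\max\{-\langle p,v\rangle:v\in C,\ |v|\le1\}. \tag{15}$$
Let $k\ge1$. By (15) and compactness of the unit ball, $p\in\Gamma_{k+1}(z)^*$ if and only if $|p|_{\Gamma_k(z')^*}\to0$ as $z'\to z$, where $z'=z$ is allowed. The requirement that $p$ be negative on $G(z)$ is open in $(z,p)$. Therefore
$$P_{k+1}(z)=\{p\in P_k(z):\ |p|_{P_k(z')}\to0\text{ as }z'\to z\}\qquad\forall k\ge1. \tag{16}$$

**The case $m=1$.** The nonempty set $P_0(z)$ is the open half-line whose sign is opposite to that of $G(z)$. It is locally constant.

**The case $m=2$.** Since $\Gamma_0$ has closed graph, $\Gamma_1=\operatorname{cl}\operatorname{co}\Gamma_0$. Let $p\in P_1(z)$. For every small $\delta>0$, the open convex set
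$$S:=\{v:\langle p,v\rangle<-\delta|v|\}$$
contains $G(z)$. For $z'$ near $z$, it contains $G(z')$ by upper semicontinuity, and it misses $\Gamma_0(z')$ by closedness of the graph. We claim that it also misses $\Gamma_1(z')$.

Suppose not. Since $P_1(z')\neq\emptyset$, the set $G(z')\subset S$ lies outside $\Gamma_1(z')$. Being connected, $S$ then contains a boundary point $v$ of $\Gamma_1(z')$. We have $v\ne0$ and $v\notin\Gamma_0(z')$. Take a nonzero supporting vector $a\in\Gamma_1(z')^*$ with $\langle a,v\rangle=0$.

In the plane, $a^\perp=\mathbb Rv$. So $\langle a,u\rangle>0$ on the compact set of unit vectors $u\in\Gamma_0(z')$ with $\langle v,u\rangle\ge0$. Hence, for small $\tau>0$, the vector $a-\tau v$ is nonnegative on all of $\Gamma_0(z')$, and thus on $\Gamma_1(z')$. This contradicts $\langle a-\tau v,v\rangle<0$.

By the claim and (15), $|p|_{\Gamma_1(z')^*}\le\delta$ for $z'$ near $z$. As $\delta$ is arbitrarily small, $p\in P_2(z)$. By (16), $P_1$ is lower semicontinuous.

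**The case $m\ge3$.** Assume the result in dimension $m-1$, and put $k:=m-2$. Let $p\in P_{k+1}(z)$, $\delta>0$, and $D:=p+\delta\mathbb B$. By (16), $P_k(z')$ meets $D$ for all $z'$ in an open neighborhood $V$ of $z$. It suffices to prove that $|p|_{P_{k+1}(z_1)}\le\delta$ for every $z_1\in V$.

Suppose that this fails at $z_1$. Then $D$ misses the closed convex cone $\operatorname{cl}(P_{k+1}(z_1))$. So there is $v$ such that $\langle\cdot,v\rangle$ is negative on $D$ and nonnegative on $P_{k+1}(z_1)$. After subtracting from $v$ a small positive multiple of an element of $G(z_1)$ and normalizing, we have
$$|v|=1,\qquad\langle\cdot,v\rangle<0\text{ on }D,\qquad\langle\cdot,v\rangle>0\text{ on }P_{k+1}(z_1). \tag{17}$$

Apply (16) to an element of the nonempty set $P_{k+1}(z_1)$, and recall that $P_k$ meets $D$ on $V$. We obtain an open neighborhood $V_1\subset V$ of $z_1$ and constants $c,M>0$ such that, for each $z'\in V_1$, there are
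$$p^+,p^-\in P_k(z')\quad\text{with}\quad|p^\pm|\le M,\qquad\langle p^+,v\rangle\ge c,\qquad\langle p^-,v\rangle\le-c.$$
Let $H:=v^\perp$, and let $\pi$ be the orthogonal projection onto $H$. By convexity, $P_k(z')\cap H\ne\emptyset$ on $V_1$. If $w=\pi w+tv\in\Gamma_k(z')$, the inequalities $\langle p^\pm,w\rangle\ge0$ give $c|t|\le M|\pi w|$. Thus
$$|w|\le(1+M/c)\,|\pi w|\qquad\forall w\in\Gamma_k(z'),\ \forall z'\in V_1. \tag{18}$$

On $V_1$, consider $\tilde\Gamma_0:=\pi\Gamma_0$ and $\tilde G:=\pi G$, with associated maps $\tilde\Gamma_j$ and $\tilde P_j$ in $H$. By (18), if $w_i\in\Gamma_k(z'_i)$ with $z'_i\in V_1$ and $\pi w_i$ converges, then $w_i$ has a convergent subsequence. Since $\Gamma_j\subset\Gamma_k$ for $j\le k$, it follows that $\tilde\Gamma_0$ has closed graph, and that $\pi$ commutes with the limits and closures in the first $k$ steps of (10). Being linear, it also commutes with convex hulls. Therefore, on $V_1$,
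$$\tilde\Gamma_k=\pi\Gamma_k,\qquad\tilde P_k=P_k\cap H\ne\emptyset .$$

Since $k=\dim H-1$, the induction hypothesis shows that $\tilde P_k$ is lower semicontinuous on $V_1$. By (16), the nonempty set $P_k(z_1)\cap H$ is contained in $P_{k+1}(z_1)$. This contradicts (17). ∎

### C. Proof of Proposition 3

Consider the compact sets
$$A_o:=\operatorname{cl}(X_o)\cap(z_0+\mathbb B),\qquad A_u:=\operatorname{cl}(X_u)\cap(z_0+\mathbb B),\qquad Y:=A_o\cap A_u\subset Z.$$
Extend $\nu$ continuously to $\mathbb R^n$. For $s>0$, let $\mu(s)$ be the supremum of $0$ and of the numbers
$$-\frac{\langle\nu(x),y-x\rangle}{|y-x|},\qquad x\in A_o,\quad y\in A_u,\quad|x|_Y\le s,\quad0<|y-x|\le s.$$
The function $\mu$ is bounded and nondecreasing. It tends to $0$ as $s\downarrow0$; otherwise, compactness would give $z\in Y$ and $v\in T_0(z)$ with $\langle\nu(z),v\rangle<0$.

Set $\omega(0):=0$ and $\omega(s):=s+\int_1^2\mu(s\tau)\,d\tau$ for $s>0$. Then $\omega$ is continuous and nondecreasing, and $\omega(s)>\mu(s)$ for $s>0$. The function $\Omega(v):=\int_0^{2|v|}\omega(s)\,ds$ is $C^1$, with $\nabla\Omega(0)=0$ and $\Omega(v)\ge\omega(|v|)|v|$. In the spirit of McShane's extension formula [18], define
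$$g(x,w):=\langle\nu(x),w-x\rangle+\omega(|x|_Y)\,|w-x|+\Omega(w-x),$$
$$h_0(w):=\min_{x\in A_o}g(x,w)-|w|_{A_u}^2 .$$
The function $h_0$ is locally Lipschitz.

We have $g(x,x)=0$. For distinct $x\in A_o$ and $w\in A_u$, taking $s:=\max\{|x|_Y,|w-x|\}$ gives
$$g(x,w)\ge(\omega(s)-\mu(s))\,|w-x|>0. \tag{19}$$
Hence $h_0$ is negative on $A_o\setminus Y$, zero on $Y$, and positive on $A_u\setminus Y$.

Let $z\in Y$. By (19), $z$ is the only minimizer of $g(\cdot,z)$ on $A_o$. By compactness, any minimizers $x_w$ of $g(\cdot,w)$ tend to $z$ as $w\to z$. For fixed $\eta$, as $w\to z$ and $t\downarrow0$,
$$h_0(w+t\eta)-h_0(w)\le g(x_w,w+t\eta)-g(x_w,w)+o(t)=t\langle\nu(z),\eta\rangle+o(t).$$
Here we used $|w|_{A_u}\to0$, $\omega(|x_w|_Y)\to0$, and $\nabla\Omega(0)=0$. Thus $\partial_Ch_0(z)=\{\nu(z)\}$.

By Lemma 1, choose a continuous $\delta>0$ on $\mathbb R^n\setminus Y$ with $\delta<|h_0|$ on $(A_o\cup A_u)\setminus Y$. Apply Lemma 3 to $h_0$, $Y$, and $\delta$. The resulting $h$ has the same signs as $h_0$ on $A_o\cup A_u$. Its Clarke gradient is single valued everywhere and equals $\{\nu(z)\}$ at each $z\in Y$. So $h$ is $C^1$ and has the required properties. ∎

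## Appendix II: Intermediate Results

The first two lemmas are standard.

**Lemma 1.** Let $W\subset\mathbb R^n$ be open. Let $\mathcal P(x,s)$ be a statement about $x\in W$ and $s>0$ that remains true when $s$ decreases. Suppose that each point of $W$ has a neighborhood on which $\mathcal P(\cdot,s)$ holds for some fixed $s>0$. Then there is a continuous $\delta:W\to\mathbb R_{>0}$ such that $\mathcal P(x,\delta(x))$ holds on $W$.

*Proof.* Take a locally finite partition of unity $\{\psi_i\}$ subordinate to these neighborhoods, with corresponding constants $s_i$, and set $\delta:=\sum_is_i\psi_i$. At each $x$, we have $\delta(x)\le s_i$ for some $i$ with $\psi_i(x)>0$. ∎

**Lemma 2.** Let $A\subset\mathbb R^n$ be closed and let $\delta:\mathbb R^n\to\mathbb R_{>0}$ be continuous. There is a $C^\infty$ function $q\ge0$ with zero set $A$ such that $q+|\nabla q|\le\delta$. In particular, $\nabla q=0$ on $A$.

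*Proof.* Write $\mathbb R^n\setminus A$ as a countable union of open balls. Let $\beta_j\ge0$, $j\geq 1$, be smooth and positive exactly on the $j$th ball. Set $q:=\sum_jc_j\beta_j$, with $c_j>0$ so small that $c_j(\beta_j+|\nabla\beta_j|)\le2^{-j}\delta$ and all derivatives of $c_j\beta_j$ of order at most $j$ are bounded by $2^{-j}$. ∎

The next lemma is a version, relative to a closed set, of the smoothing studied in [10].

**Lemma 3.** Let $b:\mathbb R^n\to\mathbb R$ be locally Lipschitz, let $Y$ be closed, and let $\delta$ be continuous and positive on $W:=\mathbb R^n\setminus Y$. There is a locally Lipschitz $B:\mathbb R^n\to\mathbb R$ that is real analytic and $\delta$-close to $b$ on $W$, and satisfies $B=b$ and $\partial_CB\subset\partial_Cb$ on $Y$.

*Proof.* We may assume that $\delta(x)\le|x|_Y^2$. Let $\{\psi_i\}_{i\ge1}$ be a smooth locally finite partition of unity on $W$ with compact supports $S_i\subset W$. Let $b_i$ be a mollification of $b$, of radius at most $\min_{S_i}\delta$, such that
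$$(1+|\nabla\psi_i|)\,|b_i-b|\le2^{-i-1}\delta\quad\text{on }S_i.$$
For $x\in S_i$, the vector $\nabla b_i(x)$ is an average of gradients of $b$, so it lies in the compact convex set $\operatorname{co}\partial_Cb(x+\delta(x)\mathbb B)$. Since $\sum_i\nabla\psi_i=0$, the function $f:=\sum_i\psi_ib_i$ satisfies
$$\nabla f=\sum_i\psi_i\nabla b_i+\sum_i(b_i-b)\nabla\psi_i .$$
Both $f-b$ and the last sum are bounded in norm by $\delta/2$. Whitney's theorem with tolerance $\delta/2$ gives a real-analytic $B$ satisfying (6) on $W$. Set $B:=b$ on $Y$. Then $|B(x)-b(x)|\le|x|_Y^2$, so $B$ is continuous.

Let $z\in Y$, $\eta\in\mathbb R^n$, and $c>b^\circ(z;\eta)$. On a small ball around $z$, the upper right Dini derivative of $B$ in the direction $\eta$ is at most $c$. At points of $W$, this follows from (6), the bound $\delta(x)\le|x-z|^2$, and upper semicontinuity of $\partial_Cb$. At points of $Y$, the quadratic bound shows that $B$ and $b$ have the same Dini derivatives.

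Since $B$ is continuous, $B(x+t\eta)-B(x)\le ct$ for $t>0$ along segments in that ball. Taking $\eta=\pm e_i$ shows that $B$ is Lipschitz near $z$. Letting $c\downarrow b^\circ(z;\eta)$ gives $B^\circ(z;\cdot)\le b^\circ(z;\cdot)$, that is, $\partial_CB(z)\subset\partial_Cb(z)$. ∎

**Lemma 4.** Let Assumption 1 hold, let $B$ be locally Lipschitz, and let $S$ be closed. Suppose that each $x\in S$ admits $r>0$ such that $B^\circ(y;\eta)\le0$ for all $y\in x+r\mathbb B$ and $\eta\in F(x)+r\mathbb B$. Then there are an open set $N\supset S$ and a continuous $\varepsilon:\mathbb R^n\to\mathbb R_{>0}$ such that $B$ is nonincreasing along solutions to $\Sigma^s_\varepsilon$ while they remain in $N$. If the assumed inequality is strict, then $B$ is strictly decreasing along them.

*Proof.* For $x\in S$, choose $s_x\in(0,r/2]$ with $F(x+2s_x\mathbb B)\subset F(x)+\frac r2\mathbb B$. Since $F(x)$ is convex, $F_s(y)\subset F(x)+r\mathbb B$ whenever $|y-x|<s_x$ and $0<s\le s_x$.

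Let $N\supset S$ be an open set whose closure lies in the union of the balls $\{y:|y-x|<s_x\}$. Apply Lemma 1 to the statement "$y\notin\operatorname{cl}(N)$, or $B^\circ(y;\eta)\le0$ for all $\eta\in F_s(y)$", and call the resulting function $\varepsilon$. Along a solution $\phi$ to $\Sigma^s_\varepsilon$ in $N$, the locally absolutely continuous function $B\circ\phi$ has nonpositive derivative almost everywhere. The strict case follows by using strict inequalities throughout. ∎

## References

[1] M. Maghenem and D. Karaki, "On a strong robust-safety notion for differential inclusions," *IEEE Trans. Automat. Control*, vol. 69, pp. 2237–2248, 2024. Theorem numbers refer to arXiv:2208.12520.

[2] S. Prajna, A. Jadbabaie, and G. J. Pappas, "A framework for worst-case and stochastic safety verification using barrier certificates," *IEEE Trans. Automat. Control*, vol. 52, 2007.

[3] R. Wisniewski and C. Sloth, "Converse barrier certificate theorems," *IEEE Trans. Automat. Control*, vol. 61, 2016.

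[4] S. Ratschan, "Converse theorems for safety and barrier certificates," *IEEE Trans. Automat. Control*, vol. 63, 2018.

[5] J. Liu, "Converse barrier functions via Lyapunov functions," *IEEE Trans. Automat. Control*, vol. 67, 2022.

[6] M. Maghenem and M. Ghanbarpour, "A converse robust-safety theorem for differential inclusions," *ESAIM Control Optim. Calc. Var.*, vol. 31, art. 48, 2025. Hypotheses are quoted from arXiv:2208.11364.

[7] P. Bernard and S. Suhr, "Lyapounov functions of closed cone fields: from Conley theory to time functions," *Comm. Math. Phys.*, vol. 359, 2018.

[8] B. Cornet and M.-O. Czarnecki, "Smooth representations of epi-Lipschitzian subsets of $\mathbb R^n$," *Nonlinear Anal.*, vol. 37, 1999.

[9] M.-O. Czarnecki and L. Thibault, "Sublevel representations of epi-Lipschitz sets and other properties," *Math. Program.*, vol. 168, 2018.

[10] M.-O. Czarnecki and L. Rifford, "Approximation and regularization of Lipschitz functions: convergence of the gradients," *Trans. Amer. Math. Soc.*, vol. 358, pp. 4467–4520, 2006.

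[11] G. Glaeser, "Étude de quelques algèbres tayloriennes," *J. Analyse Math.*, vol. 6, 1958.

[12] B. Klartag and N. Zobin, "$C^1$ extensions of functions and stabilization of Glaeser refinements," *Rev. Mat. Iberoam.*, vol. 23, pp. 635–669, 2007.

[13] F. Jiang, G. K. Luli, and K. O'Neill, "Smooth selection for infinite sets," arXiv:2109.04905.

[14] A. L. Brown, "Set valued mappings, continuous selections, and metric projections," *J. Approx. Theory*, vol. 57, 1989.

[15] E. Michael, "Continuous selections. I," *Ann. of Math.*, vol. 63, pp. 361–382, 1956.

[16] F. H. Clarke, *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[17] H. Whitney, "Analytic extensions of differentiable functions defined in closed sets," *Trans. Amer. Math. Soc.*, vol. 36, pp. 63–89, 1934.

[18] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, pp. 837–842, 1934.
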